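# The optimal normal approximation error bound for binomial and related distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binomial, hypergeometric, or Poisson law, or any convolution of Bernoulli laws, with standard deviation $\sigma>0$. We prove that its distribution function differs from the normal one with the same mean and variance by at most $0.266012\ldots/\sigma$. The constant is optimal in each of these four families. Up to shifts and reflection, equality holds only for the Poisson law with parameter $6.42\ldots$ .

The proof is variational. It shows that a worst case exists and must be a Poisson law.

## 0. Introduction

For a convolution of Bernoulli laws with standard deviation $\sigma>0$ and standardised distribution function $\widetilde F$, the Berry–Esseen theorem gives
$$\|\widetilde F-\Phi\|_\infty\ \le\ \frac c\sigma \tag{1}$$
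with a universal constant $c$. This covers binomial laws, Poisson laws as their limits, and, by Vatutin and Mikhailov (1982), hypergeometric laws. The order $1/\sigma$ is correct for every such law with $\sigma\ge1$. What remains is to find the smallest $c$.

The best values known to us come from the inequalities of Shevtsova (2013). They yield $0.3031$ for Poisson laws and, as shown by Mattner (2025), $0.3190$ for binomial laws and $0.3440$ in general. Mattner (2025, Remark 1.2(f)) expects these last two not to be optimal. He also notes that the value $2/(3\sqrt{2\pi})=0.265961\ldots$ suggested by asymptotics is too small, since Schulz (2016, p. 16) has a Poisson example exceeding it by the factor $1.00018989$. The same lower bound occurs in the study of Poisson random sums, see Shevtsova (2014).

Optimal bounds are known for symmetric binomial laws (Hipp and Mattner, 2007), for symmetric hypergeometric laws (Mattner and Schulz, 2018), and for binomial laws with success probability in $[\frac13,\frac23]$ (Schulz, 2016). Replacing $1/\sigma$ by the Lyapunov ratio leads to a different extremal problem, for which see Schulz (2016) and He and Cheng (2026).

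Here we determine the smallest $c$ in (1) without any such restriction, and we find all cases of equality. Since the answer exceeds the asymptotic constant by only $5\cdot10^{-5}$, there is hardly any room for the losses of a smoothing inequality. We study a worst case directly instead. Varying the success probabilities is an old idea, see Hoeffding (1956). The new point is that a Stein identity makes the entire second variation at a worst case explicit, in terms of two real parameters and the success probabilities. This leaves three types of laws, of which two can be excluded.

Section 1 states the result, and sections 2–4 contain the proofs. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $m:=(1-\Phi)/\varphi$ for Mills' ratio, and $f_\lambda(k):=\mathrm e^{-\lambda}\lambda^k/k!$.

## 1. The optimal bound for Bernoulli convolutions, and hence for binomial, hypergeometric, and Poisson laws

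Let $\mathcal P$ be the set of all laws of sums
$$S\ =\ s+N-N'+\sum_{j\ge1}I_j-\sum_{j\ge1}I'_j \tag{2}$$
with $s\in\mathbb Z$ and independent summands. Here $N,N'$ are Poisson with parameters $\lambda,\lambda'\ge0$, and the $I_j,I_j'$ are Bernoulli with summable parameters $p_j,p'_j$. So $\mathcal P$ contains all the laws mentioned above, and it is closed under integer shifts and reflection. Put
$$J_k(\lambda):=\sqrt\lambda\,\Big(\sum_{j=0}^k f_\lambda(j)-\Phi\big(\tfrac{k-\lambda}{\sqrt\lambda}\big)\Big), \tag{3}$$
$$C:=\max_{6\le\lambda\le6.75}J_6(\lambda)=0.266012\ldots\,. \tag{4}$$
The maximum is attained only at $\lambda_*=6.42\ldots$, see Lemma 2.1.

**Theorem 1.1.** *Let $P$ be a binomial, hypergeometric, or Poisson law, or more generally let $P\in\mathcal P$. Let $P$ have distribution function $F$, mean $\mu$, and standard deviation $\sigma>0$. Then*
$$\sup_{y\in\mathbb R}\Big|F(y)-\Phi\big(\tfrac{y-\mu}\sigma\big)\Big|\ \le\ \frac C\sigma\ =\ \frac{0.266012\ldots}{\sigma}\,. \tag{5}$$
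*Equality holds iff $P$ is the law of $s+N$ or of $s-N$, with $s\in\mathbb Z$ and $N$ Poisson with parameter $\lambda_*$.*

**Remarks 1.2.**

**(a)** The constant $C$ is also optimal for binomial laws alone, and for hypergeometric laws alone, although neither family attains it.

**(b)** Restricting to large $\sigma$ cannot decrease $C$ below $2/(3\sqrt{2\pi})$, and so gains less than $0.02$ percent.

**(c)** By Mattner (2025, Remark 1.2(b),(e)), the left hand side of (5) is at least $0.1386/\sigma$ if $\sigma\ge1$. For such laws, $\sigma$ alone therefore determines the approximation error up to a factor less than $2$.

**(d)** For probabilities of bounded intervals, (5) gives the error bound $0.5321/\sigma$. This improves on the constants $0.6879$ and $0.6379$ in Theorems 1.1 and 2.1 of Mattner (2025). We do not claim optimality for this doubled constant.

**(e)** Every probability generating polynomial with only real zeros belongs to a law in $\mathcal P$. Thus (5) applies, for example, to the number of cycles or of descents of a uniformly random permutation. See Pitman (1997) for many more examples.

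**(f)** Besides (1) with some finite $c$, the proof of (5) on $\mathcal P$ uses two published results. Baillon, Cominetti and Vaisman (2016) proved
$$\sigma\,P(\{k\})\ \le\ 0.46883\qquad\text{for }k\in\mathbb Z \tag{6}$$
for Bernoulli convolutions. Both (1) and (6) extend to $\mathcal P$ by taking limits. Flajolet, Grabner, Kirschenhofer and Prodinger (1995) proved Ramanujan's assertion that, for $k\ge1$,
$$\sum_{j=0}^kf_k(j)=\frac12+\Big(\frac23-\frac4{135(k+\gamma_k)}\Big)f_k(k)\quad\text{ with }\gamma_k\in[\tfrac2{21},\tfrac8{45}]. \tag{7}$$
The numerical part of the proof consists of finitely many evaluations of explicit functions, at points specified below.

## 2. Three numerical lemmas

For $k\ge1$, Stirling's formula reads $k!=\sqrt{2\pi k}\,(k/\mathrm e)^k\mathrm e^{r_k}$ with $\frac1{12k}-\frac1{360k^3}<r_k<\frac1{12k}$. Put $y:=(k-\lambda)/\lambda$, $\xi:=\lambda y^2$, and $w:=\varphi(\sqrt\xi)/\sqrt\lambda$. Then
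$$\log\frac{f_\lambda(k)}w=-r_k-\tfrac12\log(1+y)+\varrho,\qquad \varrho:=\lambda\big(y+\tfrac{y^2}2-(1+y)\log(1+y)\big). \tag{8}$$
Taylor expansion gives $\varrho\le\xi y/6$ for $y\ge0$, and $\xi y/2\le\varrho\le0$ for $y\le0$.

**Lemma 2.1.** *The function $J_6$ has exactly one maximiser $\lambda_*$ on $[6,6.75]$, and $C$ and $\lambda_*$ have the values stated above. We have $J_k(\lambda)<C$ in each of the following cases:*

- *$1\le k\le17$, $k\ne6$, and $0\le\lambda-k\le0.75$;*
- *$k\ge18$ and $0\le\lambda-k\le0.45$.*

*Proof.* Let $k\ge1$ and $D:=\lambda-k\in[0,\frac34]$.

1\. For $E(\lambda):=J_k(\lambda)/\sqrt\lambda$, differentiation gives
$$\frac\lambda w E''(\lambda)=D\Big(\frac{f_\lambda(k)}w-1\Big)-1+\xi+\frac{D(3-\xi)}{4\lambda}\,.$$
By (8), $f_\lambda(k)/w\le\sqrt{\lambda/k}\le\sqrt{7/4}$. So the right hand side is at most $0.243-1+\frac9{28}+\frac9{28}<0$. Hence $J_k$ is positive on an interval only, and there $(\log J_k)''\le-1/(2\lambda^2)$. This proves uniqueness of the maximiser. For any $\lambda_k$ in that interval it also yields
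$$J_k(\lambda)\le J_k(\lambda_k)\exp\Big((k+1)^2\big((\log J_k)'(\lambda_k)\big)^2\Big).$$

2\. Take $\lambda_k:=k+\frac5{12}+\frac1{40k+14}$. For $k\le17$ the last exponent is less than $10^{-7}$. The numbers $e_k:=10^6\big(\sqrt{2\pi}J_k(\lambda_k)-\frac23\big)$ are as follows, with errors less than $1$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $e_k$ | −1390 | −222 | 27 | 100 | 122 | 127 | 124 | 120 | 114 |

| $k$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|
| $e_k$ | 108 | 102 | 97 | 92 | 88 | 84 | 80 | 76 |

More precisely, $126.5<e_6<126.7$ and $J_6'(6.42)>0>J_6'(6.43)$. This proves all claims for $k\le17$.

3\. Let $k\ge18$, $D\le0.45$, and $\kappa:=1/k$. From (7) and $\partial_\lambda\sum_{j\le k}f_\lambda(j)=-f_\lambda(k)$ we get
$$\sqrt{2\pi}J_k(\lambda)=\mathrm e^{-r_k}\sqrt{1+D\kappa}\,\Big[\frac23-\frac4{135(k+\gamma_k)}-\int_0^D\mathrm e^{-u}(1+u\kappa)^k\,\mathrm du\Big]+\int_0^D\mathrm e^{-u^2/(2\lambda)}\mathrm du. \tag{9}$$
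We have $\mathrm e^{-u}(1+u\kappa)^k\ge1-u^2\kappa/2$. So the factor before the bracket, the bracket, and the last integral are respectively at most the nonnegative numbers
$$1+\big(\tfrac D2-\tfrac1{12}\big)\kappa+\big(0.004-\tfrac D{24}\big)\kappa^2,$$
$$\tfrac23-D+\big(\tfrac{D^3}6-\tfrac4{135}\big)\kappa+0.0053\kappa^2,$$
$$D-\tfrac{D^3}6\kappa+\big(\tfrac{D^4}6+\tfrac{D^5}{40}\big)\kappa^2.$$
After multiplying out, the constant term is $\frac23$, and the coefficient of $\kappa$ is $\frac7{4320}-\frac12(D-\frac5{12})^2$. The coefficient of $\kappa^2$ is at most
$$0.0105-0.046D+\tfrac{D^2}{24}+\tfrac{D^4}4+\tfrac{D^5}{40}\ \le\ 0.0105,$$
by convexity. The remaining terms add less than $0.0001\kappa^2$. Hence
$$\sqrt{2\pi}J_k(\lambda)-\tfrac23\ \le\ \tfrac7{4320k}+\tfrac{0.011}{k^2}\ <\ 125\cdot10^{-6}.\qquad\square$$

**Lemma 2.2.** *Let $N,N'$ be independent and Poisson with parameters $\lambda\in\,]0,0.7]$ and $\nu\in[0,\min\{\lambda,0.4\}]$. Suppose that $\nu=0$ or $\lambda\ge0.3$. Then, with $v:=\lambda+\nu$,*
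$$\sqrt v\,\Big(\mathbb P(N\le N')-\Phi\big(\tfrac{\nu-\lambda}{\sqrt v}\big)\Big)<0.265.$$

*Proof.* We have
$$\mathbb P(N\le N')=\sum_jf_\lambda(j)\mathbb P(N'\ge j)\le\mathrm e^{-\lambda}(1+\lambda\nu)=:U.$$
Also $\min_{y\ge0}\big(\Phi(-y)+0.36y\big)=0.4883\ldots$, attained where $\varphi(y)=0.36$. So it suffices to bound
$$T(\lambda,\nu):=\sqrt v\,(U-0.488)+0.36(\lambda-\nu).$$
The derivative $T_{\nu\nu}$ has the sign of $4\lambda^2+3\lambda\nu+0.488\mathrm e^\lambda-1$, which is positive for $\lambda\ge0.3$. Hence we need only consider $\nu\in\{0,0.4\}$.

For these two values and $\lambda\le0.7$ we have $U>0.488$, and $\mathrm e^\lambda(vU_{\lambda\lambda}+U_\lambda)$ equals $\lambda-1$ or $0.4\lambda^2-0.04\lambda-0.52$, respectively. Therefore
$$T_{\lambda\lambda}=\frac{vU_{\lambda\lambda}+U_\lambda}{\sqrt v}-\frac{U-0.488}{4v^{3/2}}<0.$$
Finally $T(0.53,0)<0.2641$ and $T(0.58,0.4)<0.2646$, with $|T_\lambda|<0.001$ at both points. The tangents at these points give the claim. $\square$

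Recall that $m(x)=\int_0^\infty\mathrm e^{-xu-u^2/2}\,\mathrm du$ is convex and decreasing, with $m'(x)=xm(x)-1$. In particular $xm(x)<1$. At $x=0,\frac14,\frac12,1,2$, its values are respectively less than $1.254$, $1.038$, $0.877$, $0.656$, $0.422$.

**Lemma 2.3.** *If $x\ge0$ and $0.4\le t\le m(x)$, then $(x+t)(m(x)-t)<\frac49$.*

*Proof.* On the four intervals between the points just listed, convexity gives $m(x)\le\alpha-\beta x$, where $(\alpha,\beta)$ is respectively
$$(1.254,\,0.864),\quad(1.199,\,0.644),\quad(1.098,\,0.442),\quad(0.89,\,0.234).$$
Then $m(x)-t\le\alpha-0.4(1-\beta)-\beta(x+t)$. So the product is at most $(\alpha-0.4(1-\beta))^2/(4\beta)<0.434$. For $x\ge2$ we have $x<1/m(x)\le2.5$, and the product is less than $3\cdot0.022$. $\square$

## 3. Necessary conditions for a worst case

For $P\in\mathcal P$ with variance $v=\sigma^2>0$, and for $k\in\mathbb Z$, put
$$\Delta(P,k):=F(k)-\Psi(k-\mu,v),\qquad\Psi(d,v):=\Phi\big(d/\sqrt v\big)+C/\sqrt v\,.$$
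By (4), $\sup\Delta\ge0$. We call any maximiser $(P,k)$ of $\Delta$ a *worst case*.

**Lemma 3.1.** *A worst case exists.*

*Proof.* If $\sup\Delta=0$, this follows from (4). Otherwise take a maximising sequence with $\Delta\ge\delta>0$. Along it, $C\le\sigma\le c/\delta$ by (1). Since $F(k)\ge\delta$ and $\Phi((k-\mu)/\sigma)\le1-\delta$, Chebyshev's inequality shows that $k-\mu$ is bounded.

By writing $I=1-(1-I)$ where necessary, and by shifting, we may assume in (2) that $s=0$ and that the sequences $(p_j)$ and $(p'_j)$ are decreasing and at most $\frac12$. Then $\Lambda:=\lambda+\sum p_j\le2v$ and $p_j\le2v/j$, and likewise for the primed parameters. So along a subsequence, $k$ is constant and $\Lambda$, $\Lambda'$, and all $p_j,p'_j$ converge.

The generating function of $N+\sum I_j$ is
$$\mathrm e^{\Lambda(z-1)}\prod_j\big(1+p_j(z-1)\big)\mathrm e^{-p_j(z-1)},$$
and its variance is $\Lambda-\sum p_j^2$. Both converge, the former locally uniformly, because $p_j^2=O(j^{-2})$ uniformly. The limit has the same form, with $\lambda=\Lambda-\sum p_j\ge0$ by Fatou's lemma. The same holds for the primed part, so the limit law is a maximiser. $\square$

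The next lemma is a form of the classical variation diminishing property of Bernoulli convolutions.

**Lemma 3.2.** *Let $g$ be the generating function of a sum (2) with $\lambda>0$, and let $(1-z)^2g(z)=\sum u_iz^i$. If $u_{j-1}<0\le u_j$, then $u_{j+1}>0$, and $u_i\ge0$ for all $i\ge j$.*

*Proof.* The coefficients of $(1-z)^2$ contain no subsequence with the strict signs $-,+,-$. This property survives shifts, multiplication by $1-p+pz$ with $p\in[0,1]$, and limits. So $(u_i)$ has it, for every law in $\mathcal P$.

Decreasing $\lambda$ by $h$ replaces $u_i$, up to a positive factor, with $u_i-hu_{i-1}+\frac{h^2}2u_{i-2}+O(h^3)$. If $u_{j+1}\le0$, then for small $h>0$ these numbers have the signs $-,+,-$ at $i=j-1,j,j+1$, which is impossible. Hence $u_{j+1}>0$, and no later coefficient can be negative. $\square$

From now on let $(P,k)$ be a worst case, with point probabilities $f(j):=P(\{j\})$ and generating function $g$. Put
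$$d:=k-\mu,\quad x:=\frac d\sigma,\quad\xi:=x^2,\quad w:=\frac{\varphi(x)}\sigma,\quad\varepsilon:=\frac C{\varphi(x)},\quad t:=\frac\varepsilon\sigma,\quad\zeta:=\frac{d+\varepsilon}v\,. \tag{10}$$
The value of $C$ gives
$$\tfrac23+\tfrac\xi3+\tfrac{\xi^2}{12}\ \le\ \tfrac23\mathrm e^{\xi/2}\ <\ \varepsilon\ <\ 0.667\,\mathrm e^{\xi/2}. \tag{11}$$
From $\Delta(P,k)\ge0$ and (10) we get
$$0\le1-F(k)\le w\sigma\,(m(x)-t),\qquad\zeta d=\xi+xt,\qquad\zeta=\frac{x+t}\sigma=\frac{t(x+t)}\varepsilon\,. \tag{12}$$

We regard $-I_j'$ as a shifted Bernoulli variable with parameter $1-p'_j$. For $a\in\,]0,1[$, let $n_a$ be the number of Bernoulli summands with parameter $a$, and let $V_a:=n_aa(1-a)$. The Poisson summands correspond to the endpoints: put $V_0:=\lambda$, $V_1:=\lambda'$, and $n_0:=n_1:=\infty$. Then $v=\sum_{a\in\mathcal A}V_a$, where $\mathcal A:=\{a:V_a>0\}$.

Let $g_a:=g/(1-a+az)$, $g_{ab}:=(g_a)_b$, and so on. We use these only when each index in $]0,1[$ occurs at most as often as the corresponding factor of $g$. They are then generating functions of laws in $\mathcal P$. Let $M(a)$, $M(a,b)$, $M(a,b,c)$ be the coefficients of $z^k$ in $g_a$, $(1-z)g_{ab}$, $(1-z)^2g_{abc}$. In particular, $M(0)=f(k)$ and $M(1)=f(k+1)$. Since $g_a-g_b=(a-b)(1-z)g_{ab}$, we have
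$$M(a)-M(b)=(a-b)M(a,b),\qquad M(a,b)-M(a,c)=(b-c)M(a,b,c). \tag{13}$$
Logarithmic differentiation gives the familiar Stein identity $zg'-\mu g=(z-1)\sum_bV_bg_b$. Applied to $g_a$, whose mean is $\mu-a$, it yields
$$(d+a)M(a)=-\sum_{b\in\mathcal A\setminus\{a\}}V_bM(a,b)-V_a\big(1-\tfrac1{n_a}\big)M(a,a)\quad\text{ for }a\in\mathcal A\cup\{0,1\}. \tag{14}$$
Here and below, a term with the factor $1-1/n_a$ is zero if $n_a=1$. Finally put $\ell(a):=1+\zeta(\frac12-a)$ and
$$R(a):=(d+a)\ell(a)-\zeta\big(v-a(1-a)\big)=a-\varepsilon+\zeta\Big(d\big(\tfrac12-a\big)+a\big(\tfrac32-2a\big)\Big). \tag{15}$$

**Lemma 3.3.** *Every worst case has the following properties.*

**(a)** *We have $M(1)\le w\ell(1)$. For $a\in\mathcal A$ we have $M(a)=w\ell(a)$ and*
$$H_a:=\big(1-\tfrac1{n_a}\big)\Big(\frac{M(a,a)}w+\zeta\Big)=-\frac{R(a)}{V_a}\ \ge\ 0. \tag{16}$$

**(b)** *We have $A:=-R(0)=\varepsilon-\zeta d/2>0$, $\lambda>0$, and*
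$$\zeta\le3.53\,\varepsilon-2. \tag{17}$$

**(c)** *Up to a shift, $P$ is the law of $N$, of $N+I$ with one Bernoulli variable $I$ with parameter in $]0,1[$, or of $N-N'$ with $\lambda'>0$. In the first two cases $R(1)\ge0$, that is,*
$$\zeta(1+d)\le2(1-\varepsilon). \tag{18}$$

**(d)** *If $\mathcal A=\{0,b\}$ with $b>0$, then for every $r\in\mathbb R$*
$$\frac{vA}\lambda\Big(\frac{r+2}{2b}-r\Big)^2+\frac{v|R(b)|}{V_b}\Big(\frac{r+2}{2b}\Big)^2\ \le\ \varepsilon r^2-2(1-\xi)r+3\zeta-\frac{\xi d}v\,. \tag{19}$$

*Proof.* 1\. The derivatives of $\Psi$ at $(d,v)$ are
$$\Psi_d=w,\quad\Psi_v=-\frac{w\zeta}2,\quad\Psi_{dd}=-\frac{wd}v,\quad\Psi_{dv}=\frac{w(\xi-1)}{2v},\quad\Psi_{vv}=\frac w{4v}\Big(3\zeta-\frac{\xi d}v\Big).$$
Choose real numbers $\alpha_a$ for $a\in\mathcal A$, only finitely many of them nonzero. Replace each Bernoulli parameter $a$ with $a+h\alpha_a/n_a$, replace $\lambda$ with $\lambda+h\alpha_0$, and replace $\lambda'$ with $\lambda'-h\alpha_1$. With dots denoting derivatives at $h=0$,
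$$\dot\mu=\sum\alpha_a,\qquad\dot v=\sum(1-2a)\alpha_a,\qquad\ddot v=-2\sum\alpha_a^2/n_a,$$
$$\dot F(k)=-\sum\alpha_aM(a),\qquad\ddot F(k)=\sum_{a\ne b}\alpha_a\alpha_bM(a,b)+\sum\big(1-\tfrac1{n_a}\big)\alpha_a^2M(a,a).$$
Thus $\dot\Delta=-\sum\alpha_a(M(a)-w\ell(a))$, and so $M(a)=w\ell(a)$ on $\mathcal A$. Since $\lambda$ and $\lambda'$ can always be increased, we also get
$$\eta_0:=M(0)/w-\ell(0)\ge0,\qquad\eta_1:=\ell(1)-M(1)/w\ge0.$$

2\. By (13), $M(a,b)=-w\zeta$ for distinct $a,b\in\mathcal A$. Inserting this into (14) gives $V_aH_a=-R(a)$.

If $a\in\,]0,1[$ and $n_a\ge2$, replace two copies of $a$ with $a+h$ and $a-h$. This keeps $\mu$ fixed, changes $v$ by $-2h^2$, and changes $g$ by $-h^2(z-1)^2g_{aa}$. So $\Delta$ changes by $-h^2(M(a,a)+w\zeta)+o(h^2)$.

If $a\in\mathcal A\cap\{0,1\}$, decrease the corresponding Poisson parameter by $h$, and insert with the same sign a Bernoulli summand with parameter $h$. This has half the above effects, up to $o(h^2)$. In either case $H_a\ge0$, which proves (a).

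3\. By (12), $t\le m(x)$, and hence $xt<1$. With (11) we get $\zeta d<\xi+1<2\varepsilon$, that is, $A>0$.

Suppose $\lambda=0$. Then (13) gives $M(0,b)=-w(\zeta+\eta_0/b)$ for $b\in\mathcal A$. So (14) with $a=0$ yields
$$R(0)=\eta_0\Big(\sum_bV_b/b-d\Big).$$
If the sum is infinite, the convergence in (14) forces $\eta_0=0$ and $R(0)=0$. Otherwise the bracket equals $\max\operatorname{supp}P-k$. This is nonnegative, as else $\Delta(P,k-1)>\Delta(P,k)$. Both possibilities contradict $A>0$.

Hence $\lambda>0$, and $\sigma f(k)=\sigma w\ell(0)=(1+\zeta/2)C/\varepsilon$. Now (6) gives (17), which proves (b).

4\. By step 2, $\ddot F(k)/w=-\zeta\dot\mu^2+\zeta\sum\alpha_a^2/n_a+\sum H_a\alpha_a^2$. So $\ddot\Delta\le0$ reads
$$v\sum_aH_a\alpha_a^2\ \le\ \varepsilon\dot\mu^2+(1-\xi)\dot\mu\dot v+\tfrac14\Big(3\zeta-\frac{\xi d}v\Big)\dot v^2. \tag{20}$$
If $\mathcal A$ had two elements besides $0$, we could achieve $\dot\mu=\dot v=0$ with $\alpha_0\ne0$. This contradicts (20), since $H_0>0$ and all $H_a\ge0$. So $\mathcal A=\{0\}$ or $\mathcal A=\{0,b\}$.

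In the latter case choose $\alpha_b=(r+2)/(2b)$ and $\alpha_0=r-\alpha_b$. Then $\dot\mu=r$ and $\dot v=-2$, and (20) becomes (19). This proves (d).

5\. Suppose $b\in\,]0,1[$ and $n_b\ge2$. Let $u_i$ be the coefficients of $(1-z)^2g_{bb}$. By (13) and (a), $M(b,1)\le-w\zeta\le M(b,b)$. Hence
$$b\,u_k=M(b,b)-M(b,0)\ge0,\qquad(1-b)u_{k+1}=M(b,1)-M(b,b)\le0,$$
$$b\big((1-b)u_k+bu_{k-1}\big)=bM(0,0,b)=M(0,b)-M(0,0)=-wH_0<0.$$
Thus $u_{k-1}<0\le u_k$ and $u_{k+1}\le0$, contradicting Lemma 3.2. This leaves the three types in (c).

Finally let $\lambda'=0$. Then $M(1,b)=-w(\zeta+\eta_1/(1-b))$ for $b\in\mathcal A$. So (14) with $a=1$ gives
$$R(1)=\eta_1\Big(d+1+\sum_b\frac{V_b}{1-b}\Big)=\eta_1\,(k+1-\min\operatorname{supp}P).$$
This is nonnegative because $F(k)>0$. $\square$

## 4. Proofs for section 1

We keep the notation of section 3, and abbreviate $D:=-d$ and $Y:=\zeta d$.

**Lemma 4.1.** *No worst case is of the type $N+I$.*

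*Proof.* Suppose that $S=N+I$, where $I$ has parameter $b=1-q\in\,]0,1[$. Then $R(b)=0$ by (16), and (18) holds. For $r\in[0,1]$, (19) gives
$$A\big(1-\tfrac r2\big)^2\ \le\ A\Big(\frac{r+2}{2b}-r\Big)^2\ \le\ \varepsilon r^2-2(1-\xi)r+3\zeta-\frac{\xi d}v\,. \tag{21}$$

1\. *The case $\zeta\le0$.* Here $D\ge\varepsilon$. If $D<1$, then $\varepsilon<1$. If $D\ge1$, then $\varepsilon\le1$ by (18). So (11) gives $\xi<3\varepsilon-2\le\varepsilon$.

Put $y:=D/v=\xi/D\in\,]0,\xi/\varepsilon]$. Then $A=\varepsilon-\xi/2+\varepsilon y/2$, and (21) with $r=0$ implies
$$\varepsilon-\xi/2\le(\xi-\varepsilon/2)y.$$
This affine inequality fails at $y=0$ and at $y=\xi/\varepsilon$, and hence in between.

2\. *The case $\zeta>0$, $d\ge0$.* By (11) and (18), $1-\xi\ge3(1-\varepsilon)\ge\frac32\zeta(1+d)$. So the right hand side of (21) is at most $\varepsilon r^2+3\zeta(1-r(1+d))$.

Let $d\ge\frac23$. Then $\zeta\le0.4$ by (18). Taking $r=0.6$ gives $0.13\varepsilon\le\zeta(1.2-1.555d)<0.066$, contrary to $\varepsilon>\frac23$.

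Let $d<\frac23$. Taking $r=1$ gives
$$\big(\varepsilon-\tfrac Y2\big)\big(\tfrac3{2b}-1\big)^2+3Y\le\varepsilon. \tag{22}$$
The square is at least $\frac14$. Hence $Y\le\frac6{23}\varepsilon$, and $\xi=Yd/(d+\varepsilon)\le\frac3{23}\varepsilon$. Starting from $\varepsilon\le1$, two applications of (11) give $\varepsilon<0.713$ and then $\varepsilon<0.7$. Therefore
$$R(\tfrac34)=\tfrac34-\varepsilon-\tfrac Y4>0.$$
Since $R$ is concave and $R(1)\ge0$, we get $b<\frac34$. But then the square in (22) exceeds $1$, and (22) is false.

3\. *The case $\zeta>0$, $d<0$.* From $f_\lambda(k)-f_\lambda(k-1)=M(0,b)=-w\zeta<0$ we get $k>\lambda$. So $k\ge1$ and $D=\lambda+b-k<1$.

Suppose $k\ge2$. Then $v=k+D-b^2>1+D$, and so $\xi\le D^2/(1+D)\le\frac12$. By (11) and convexity, $\varepsilon\le0.667+0.38\xi$. Since $A\ge\varepsilon$, (21) with $r=1$ gives
$$2\le\tfrac34\varepsilon+2\xi+3\zeta+\xi D/v. \tag{23}$$
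If $D\le\frac14$, then $\xi\le0.05$, $\varepsilon\le0.686$, and $\zeta\le0.422$ by (17). So the right hand side of (23) is less than $1.9$.

If $\frac14\le D<1$, multiply (23) by $1+D$. Using $\zeta(1+D)\le\varepsilon-D$ and $\xi(1+D)\le D^2$, we obtain
$$0\le0.502-4.499D+3.425D^2.$$
This convex quadratic is negative at $\frac14$ and at $1$, a contradiction.

4\. It remains to treat $k=1$ in the case of step 3. Now $\lambda<1$, $D=\lambda-q$, and $v=\lambda+bq$. The values $M(b)=\lambda\mathrm e^{-\lambda}$ and $M(0,b)=(\lambda-1)\mathrm e^{-\lambda}$ give
$$w\zeta=(1-\lambda)\mathrm e^{-\lambda},\qquad w=\big(\lambda+(1-\lambda)(\tfrac12-q)\big)\mathrm e^{-\lambda}\le\mathrm e^{-\lambda}.$$
By (16), $wA/\lambda=f(1)-f(0)+w\zeta=b(2-\lambda)\mathrm e^{-\lambda}$. The condition $f(2)\le w\ell(1)$ becomes $\lambda^2-4\lambda+2\le0$, so $\lambda>0.585$.

Inequality (19) with $r=0$ now yields
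$$\Big(\frac\lambda b+q\Big)(2-\lambda)\le3(1-\lambda)+\frac{D^3}{v^2}\,.$$
If $q\ge\frac14$, then $D/v\le\frac34$, and hence
$$\big(\tfrac43\lambda+\tfrac14\big)(2-\lambda)\le3(1-\lambda)+\tfrac9{16}\big(\lambda-\tfrac14\big).$$
This fails at $\lambda=0.585$ and at $\lambda=1$, and by concavity of the left hand side it fails in between.

So $(\lambda,q)\in[0.585,1]\times[0,\frac14]$. By (10),
$$C=\sigma(w\zeta v+wD)=\sqrt{\lambda+q-q^2}\;\mathrm e^{-\lambda}\Big(\lambda(1-q)+(1-\lambda)\big(\tfrac{\lambda+q}2-\lambda q\big)\Big).$$
On this rectangle the right hand side is log-concave in each variable separately, and so is minimal at a corner. Its values at $(0.585,0)$, $(0.585,\frac14)$, $(1,0)$, $(1,\frac14)$ exceed $0.30$, $0.269$, $0.36$, $0.30$, respectively. This contradicts (4). $\square$

**Lemma 4.2.** *No worst case is of the type $N-N'$.*

*Proof.* Suppose that $S=N-N'$ with $\lambda,\lambda'>0$.

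1\. By Lemma 3.3(a),
$$f(k)=w\big(1+\tfrac\zeta2\big),\qquad f(k+1)=w\big(1-\tfrac\zeta2\big),\qquad B:=-R(1)=\varepsilon-1+\tfrac{\zeta+Y}2\ge0.$$
Let $u_j:=f(j)-2f(j-1)+f(j-2)$. Then (16) says that $u_{k+1}=-wA/\lambda<0$ and $u_{k+2}=wB/\lambda'\ge0$. Since $f(j)-f(j+1)=\sum_{i\ge j+2}u_i$, Lemma 3.2 yields
$$f(k)>f(k+1)>f(k+2).$$
So $\zeta>0$, and (14) with $a=1$ gives $d>-1$.

As $v=\lambda+\lambda'$, the Cauchy–Schwarz inequality turns (19) into
$$\Big(\big(1-\tfrac r2\big)\sqrt A+\big(1+\tfrac r2\big)\sqrt B\Big)^2\le\varepsilon r^2-2(1-\xi)r+3\zeta\qquad\text{ if }d\ge0,\ r\in[0,1]. \tag{24}$$

2\. *If $d\ge0$, then $\zeta>\frac13$ and $t>0.4$.* We use (11) and $Y=\xi+xt\ge\xi$ throughout this step.

Take $r=\frac23$ in (24) and drop the mixed term. This gives
$$19\zeta\ \ge\ 16\varepsilon-4+6Y-12\xi\ \ge\ \tfrac{20}3-\tfrac23\xi+\tfrac43\xi^2\ >\ 6.5,$$
so $\zeta>\frac13$.

Now suppose $t\le0.4$. By (12), $\zeta\le1.2(x+0.4)/(2+x^2)<0.6$. Taking $r=1$ in (24) gives
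$$\tfrac14A+\tfrac94B+\tfrac32\min\{A,B\}\le\varepsilon-2+2\xi+3\zeta.$$
If $A\le B$, this implies
$$\tfrac{15}8\zeta\ \ge\ 3\varepsilon-\tfrac14+\tfrac Y4-2\xi\ \ge\ \tfrac74-\tfrac34\xi+\tfrac14\xi^2\ \ge\ \tfrac{19}{16},$$
contrary to $\zeta<0.6$. If $B\le A$, it implies
$$\tfrac14+\tfrac34\xi+\tfrac74xt\ \le\ 3\varepsilon-\tfrac74+\tfrac74Y-2\xi\ \le\ \tfrac98\zeta\ \le\ \tfrac{27}{16}t(x+t).$$
Hence $\frac14+\frac34\xi\le0.27$, so $x<0.164$. Then $\varepsilon<0.677$, $\zeta<0.339$, and $Y<0.093$. These give $B<0$, again a contradiction.

3\. *The case $d\ge0$ is impossible.* Since $u_{k+2}\ge0$, we have $f(k+2)\ge w(1-\frac32\zeta)$. Combining $1-F(k)\ge f(k+1)+f(k+2)$ with (12) gives
$$(x+t)(m(x)-t)\ \ge\ \max\big\{2\zeta(1-\zeta),\ \zeta(1-\tfrac\zeta2)\big\}.$$
The right hand side is at least $\frac49$ for $\zeta\in[\frac13,\frac43]$. So step 2 and Lemma 2.3 force $\zeta>\frac43$. Then (17) gives $\varepsilon>0.944$, and (11) gives $x>0.83$.

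On the other hand, $\zeta\le m(x)(x+m(x))/\varepsilon$ by (12). If $x\le1$, then $m(x)<0.732$. Also $x+m(x)<1.656$, since $x+m(x)$ is increasing for $x\ge0$. Hence $\zeta<1.29$. If $x\ge1$, then $\zeta<\frac{12}{13}(1+0.656^2)<1.33$. Both bounds contradict $\zeta>\frac43$.

4\. So $0<D<1$. *We claim that $v<0.8+D$.* Otherwise $\xi\le D^2/(0.8+D)$. The condition $B\ge0$ reads
$$2(1-\varepsilon)\le\zeta(1-D). \tag{25}$$
If $D\le0.42$, then $\xi<0.145$ and $\varepsilon<0.718$. Then $\zeta<0.54$ by (17), and (25) fails. If $D\ge0.42$, then $\xi\le\frac59$ and $\varepsilon<0.881$. Then
$$\zeta(1-D)=\frac{(\varepsilon-D)(1-D)}v\le\frac{0.461\cdot0.58}{1.22}<0.22,$$
and (25) fails again.

5\. We have $v-D=k+2\lambda'$, so step 4 gives $k\le0$. The generating function yields the recursion
$$jf(j)=\lambda f(j-1)-\lambda'f(j+1). \tag{26}$$
If $k\le-1$, then (26) and $f(k+1)<f(k)$ give $\lambda'>|k|$, and hence $v-D>1$. So $k=0$, $\lambda'<0.4$, and $\lambda=\lambda'+D<1.4$.

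By (26), $f(2)\le\lambda f(1)/2$ and $f(0)\le(1/\lambda+\lambda'/2)f(1)$. Thus $u_2\ge0$ implies $1/\lambda+\lambda/2\ge1.8$, and so $\lambda<0.7$.

Also $f(1)\le\lambda f(0)$ by (26), and $\xi\le\lambda$. If $\lambda\le0.3$, then $\zeta>1$ and $\varepsilon<0.78$, contrary to (17).

Hence Lemma 2.2 applies. It gives $\Delta(P,0)<0$, which is impossible for a worst case. $\square$

*Proof of Theorem 1.1.* Let $(P,k)$ be any worst case. By Lemmas 3.3(c), 4.1, and 4.2, we may assume that $P$ is the Poisson law with parameter $\lambda=v$. Then $k\ge0$, and Lemma 3.3(a) gives
$$f_\lambda(k)=w\big(1+\tfrac\zeta2\big),\qquad0<f_\lambda(k+1)\le w\big(1-\tfrac\zeta2\big). \tag{27}$$
In particular, $\zeta<2$.

1\. Suppose $\varepsilon>1$. Then (18) gives $(d+\varepsilon)(d+1)<0$, so $\zeta>0$ and $d<-1$. But (27) then gives $f_\lambda(k+1)<f_\lambda(k)$, that is, $d>-1$. Hence $\varepsilon\le1$, and $\xi<0.82$ by (11).

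2\. Suppose $k=0$. Then $\lambda=\xi<0.82$, and (27) gives
$$\sqrt{2\pi\lambda}\,\mathrm e^{-\lambda/2}=\tfrac12+\tfrac\varepsilon{2\lambda}\,.$$
For $\lambda\ge0.7$ the left hand side exceeds $1.4$, and the right hand side is less than $1.3$. For $\lambda<0.7$, Lemma 2.2 gives $\Delta(P,0)<0$. Hence $k\ge1$, and (8) applies with $y=d/\lambda<\zeta<2$.

3\. If $d\ge0$, then (8) and (27) give $\log(1+y/2)<y/6$. This is false on $[0,2]$. So $D>0$.

Now (8), (27), and $\log(1+\zeta/2)\le\zeta/2$ yield
$$D\Big(1-\frac\xi2-\frac1{12k}\Big)\le\frac\varepsilon2+\frac1{12}\,. \tag{28}$$
By step 1, $D<1.16$. Inserting $\xi=D^2/(k+D)$ and (11) into (28) improves this first to $D<0.9$ and then to $D<0.75$. For $k\ge18$, one more insertion gives $D<0.45$.

Since $\Delta(P,k)\ge0$ means $J_k(\lambda)\ge C$, Lemma 2.1 shows that $k=6$ and $\lambda=\lambda_*$. Thus $\Delta(P,k)=0$.

4\. By Lemma 3.1, it follows that $\Delta\le0$ everywhere. Equality holds exactly for the shifts of the pair just found.

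Let now $P\in\mathcal P$ be arbitrary with $\sigma>0$, and put $G(y):=\Phi((y-\mu)/\sigma)$. The supremum of $F-G$ is attained at an integer. The supremum of $G-F$ equals the supremum of $F-G$ for the reflected law. This proves (5) and the statement on equality. $\square$

*Proofs for Remarks 1.2.* The Poisson law with parameter $\lambda_*$ is a limit of binomial laws, and also of hypergeometric laws, with convergence of the point probabilities, means, and variances. This gives (a). By (9) with $D=0$, we have $J_k(k)\to2/(3\sqrt{2\pi})$, which gives (b). Parts (c)–(e) follow directly from (5). $\square$

## Notes on the references

The results of Hipp and Mattner, Mattner and Schulz, Schulz, Shevtsova (2013), and Vatutin and Mikhailov are quoted as reported in Mattner (2025).

## References

Baillon, J.-B., Cominetti, R. and Vaisman, J. (2016). A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combin. Probab. Comput.* **25**, 352–361.

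Flajolet, P., Grabner, P. J., Kirschenhofer, P. and Prodinger, H. (1995). On Ramanujan's $Q$-function. *J. Comput. Appl. Math.* **58**, 103–116.

He, H. and Cheng, G. (2026). The Berry–Esseen constant conjecture is eventually true. arXiv:2609.06358.

Hipp, C. and Mattner, L. (2007). On the normal approximation to symmetric binomial distributions. *Teor. Veroyatn. Primen.* **52**, 610–617.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27**, 713–721.

Mattner, L. (2025). Teachable normal approximations to binomial and related probabilities or confidence bounds. arXiv preprint, March 2025.

Mattner, L. and Schulz, J. (2018). On normal approximations to symmetric hypergeometric laws. *Trans. Amer. Math. Soc.* **370**, 727–748.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* **77**, 279–303.

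Schulz, J. (2016). *The optimal Berry–Esseen constant in the binomial case.* Dissertation, Universität Trier.

Shevtsova, I. G. (2013). On the absolute constants in the Berry–Esseen inequality and its structural and nonuniform improvements (in Russian). *Inform. Primen.* **7**(1), 124–125.

Shevtsova, I. G. (2014). On the accuracy of the normal approximation to compound Poisson distributions. *Theory Probab. Appl.* **58**, 138–158.

Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* **27**, 734–743.
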